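\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\err}{\diamondsuit}
\newcommand{\tG}{\widetilde{\theta}_{G}}
\newcommand{\sG}{\theta^{*}_{G}}
\newcommand{\tc}{\theta^{\circ}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Penalized maximum likelihood estimation\\ beyond the critical effective dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
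The Fisher and Wilks expansions of a quadratically penalized MLE are known to hold with
remainders $p_G/\sqrt n$ and $\sqrt{p_G^3/n}$, where the effective dimension $p_G$ is the
trace of a normalized information matrix $B$. For concave i.i.d.\ contrasts we show that
this trace can be replaced by $q=\tr(B^2)$. To this end the center, the information matrix
and the score are computed from a self-consistent Moreau envelope of the contrast. The Wilks
expansion, and the Fisher expansion in the prediction norm, then hold with the remainder
$q/\sqrt n$. The value $p_G$ is not restricted and may exceed the sample size. The results
are non-asymptotic, allow a misspecified model and a singular penalty, and need only finitely
many moments. The rates cannot be improved, and the classical expansions are recovered when
$p_G^2/n$ is small.
\end{abstract}

\noindent\emph{AMS Subject Classification:} Primary 62F10. Secondary 62J12, 62E17.

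\section{Introduction}

The theorems of Fisher and Wilks reduce maximum likelihood estimation to the study of a
single random vector. The estimator is nearly linear in the score, and the maximized
log-likelihood is nearly quadratic in it. This paper asks how complex a model may be for such
a reduction to remain possible.

A version of the two theorems for \emph{finite samples} and \emph{misspecified models} was
given in \cite{Sp12}. It was extended in \cite{Sp17} to \emph{quadratic penalization}, where
the number of parameters is replaced by an \emph{effective dimension} $p_G$. For an i.i.d.\
sample of size $n$, the Fisher remainder of \cite{Sp17} is small when $p_G^2\ll n$, and the
Wilks remainder is small when $p_G^3\ll n$.

Much work has been devoted to the \emph{critical dimension}. For self-concordant losses, risk
bounds in terms of the effective dimension are given in \cite{Bach,OB}. For models with a
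linear stochastic part, a third-order correction extends the Fisher expansion to
$p_G^{3/2}\ll n$; see \cite{Sp24}. The exponent $3/2$ also governs the chi-squared
approximation of the non-penalized likelihood ratio, for which the remainder only has to be
small relative to the standard deviation. See \cite{Po88} for exponential families and
\cite{CPZ,NSSU} for logistic regression. These expansions need the dimension, actual or
effective, to be of smaller order than $n$.

When the dimension is \emph{proportional} to $n$, each observation noticeably changes its own
fitted value. The estimator is then described by fixed point equations involving the Moreau
envelope of the loss \cite{EK,DM,SC}; see \cite{YLTL,Lo} for non-Gaussian designs and
\cite{ZKSSS} for risk bounds under Gaussian design. For ridge regression there are
dimension-free approximations of the risk \cite{CM,MS}, and it is well known that the trace
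of the normalized information matrix and the trace of its square play different roles
\cite{HKZ,BLLT}. We take the idea of a self-consistent envelope from this literature and use
it to obtain Fisher and Wilks expansions for a general concave contrast.

\medskip
The set-up is as follows. The observations $Y_1,\dots,Y_n$ are independent copies of a random
element $Y$ with law $P$ on a space $\cY$. Given a contrast $\ell(y,\theta)$,
$\theta\in\R^d$, and a symmetric matrix $G$, put
\[
L_G(\theta)=\sum_{i=1}^n\ell(Y_i,\theta)-\tfrac12\|G\theta\|^2 .
\]
The contrast need not be a log-density of $P$, and $G$ may be singular or zero. Let $\tG$
maximize $L_G$ and let $\sG$ maximize $\E L_G$. Define $D_G^2=-\nabla^2\E L_G(\sG)$ and
$\xi_G=D_G^{-1}\nabla L_G(\sG)$. The effective dimension is $p_G=\tr B_G$, where
$B_G=D_G^{-1}V^2D_G^{-1}$ and $V^2$ dominates the variance of the score. In the i.i.d.\ case,
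the main result of \cite{Sp17} states that with high probability
\begin{equation}\label{old}
\|D_G(\tG-\sG)-\xi_G\|\le C\frac{p_G}{\sqrt n},\qquad
\bigl|2L_G(\tG)-2L_G(\sG)-\|\xi_G\|^2\bigr|\le C\frac{p_G^{3/2}}{\sqrt n}.
\end{equation}

Two different effects contribute to these errors. The influence of an observation on its own
fit is of order $\tr(B_G)/n$. Its influence on the fit of another observation is of order
$\sqrt{\tr(B_G^2)}/n$. The first effect involves one observation at a time, so it can be
built into the contrast exactly. This leads to a corrected center $\tc$, information matrix
$D^2$, score $\xi$ and reference value $L^\circ$. As in \eqref{old}, the first two are
deterministic and the last two are sums of i.i.d.\ terms. With $B=D^{-1}V^2D^{-1}$,
$p=\tr B$ and $q=\tr(B^2)$, we prove for small $q^2/n$ that
\begin{gather*}
\bigl|2L_G(\tG)-2L^\circ-\|\xi\|^2\bigr|\le C\frac{q}{\sqrt n},\qquad
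\|V(\tG-\tc-D^{-1}\xi)\|\le C\frac{q}{\sqrt n},\\
\|D(\tG-\tc)-\xi\|\le C\sqrt{\frac{q\min(p,n)}{n}} .
\end{gather*}
Thus the requirement $p_G^3\ll n$ in the Wilks theorem becomes $q^2\ll n$. The value $q$ is
at most of order $p$, and it can stay bounded while $p_G$ is of order $n$ or larger. All
three rates are attained in ridge regression. The same example shows that the correction is
necessary: without it both expansions can be wrong by a constant factor although $q=1$.

The closest statement known to us is in \cite[Section 2.3]{Sp24}. There the third derivative
is bounded by a constant $\tau_3$ in a freely chosen metric, and the choice $V$ gives
remainders of order $\tau_3q$ and $\tau_3q^{3/2}$. That theory requires a deterministic
Hessian. A regression model meets this requirement only conditionally on the design, and for
$d\ge n$ the constant $\tau_3$ is then in general of order one instead of $n^{-1/2}$.

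Our assumptions differ from those of \cite{Sp17} in both directions. We need i.i.d.\ data, a
concave contrast and four derivatives, we only treat the range where $q^2/n$ is small, and we
do not optimize the dependence on the confidence level. We do not need exponential moments,
entropy bounds or a global identification condition.

Section~\ref{Smain} states and proves the expansions. Section~\ref{Sex} derives their
conditions from assumptions on the original contrast, recovers \eqref{old}, and proves the
lower bounds. Appendix~\ref{Sapp} contains the probabilistic estimates.

\section{Fisher and Wilks theorems for the corrected contrast}\label{Smain}

Below $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix or
multilinear form, and $\|\cdot\|_F$ is the Hilbert--Schmidt norm. For a random number, vector
or matrix $Z$, we write $\|Z\|_{L_r}=(\E\|Z\|_F^r)^{1/r}$.

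For a positive definite matrix $D$, the Moreau envelope of the contrast is
\[
\ell_D(y,\theta)=\max_{u\in\R^d}\bigl\{\ell(y,\theta+u)-\tfrac12\|Du\|^2\bigr\}.
\]
It lets a single observation move the parameter at a quadratic cost. The appropriate cost is
given by the information in the whole sample. Accordingly, we call a pair $(\tc,D)$
\emph{self-consistent} if
\begin{equation}\label{sc}
n\,\E\nabla\ell_D(Y,\tc)=G^2\tc,\qquad D^2=G^2-n\,\E\nabla^2\ell_D(Y,\tc).
\end{equation}
These are the equations for $(\sG,D_G)$ with $\ell_D$ in place of $\ell$. For the quadratic
loss, the second one is the usual equation for the deterministic equivalent of a sample
covariance resolvent. In this section $(\tc,D)$ is any solution of \eqref{sc}. Existence is
proved for each of the model classes in Section~\ref{Sex}, and uniqueness is not needed.
Define
\begin{gather*}
\eta_i=D^{-1}\nabla\ell_D(Y_i,\tc),\qquad \xi_i=\eta_i-\E\eta_i,\qquad
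\xi=\sum_{i=1}^n\xi_i,\\
L^\circ=\sum_{i=1}^n\bigl\{\ell_D(Y_i,\tc)-\tfrac12\|\eta_i\|^2\bigr\}-\tfrac12\|G\tc\|^2 .
\end{gather*}

\subsection{Two effective dimensions}

With the matrix $V^2$ from condition $(M)$ below, set
\[
B=D^{-1}V^2D^{-1},\qquad p=\tr B,\qquad q=\tr(B^2).
\]
The conditions imply $(1+a^2)^{-1}(G^2+V^2)\preceq D^2\preceq G^2+V^2$, where $a$ is the
identifiability constant. So the orders of $p$ and $q$ can be read off from $G$ and $V$. For
example, let $V^2=nI$ and $G=\operatorname{diag}(g_j)$. Then the eigenvalues of $B$ are of
order $(1+g_j^2/n)^{-1}$.

\paragraph{Block penalization}
Let $g_j=0$ for $d_0$ coordinates and $g_j=g$ for the other $d_1$. With
$\beta=(1+g^2/n)^{-1}$, we get $p\asymp d_0+d_1\beta$ and $q\asymp d_0+d_1\beta^2$. If
$d_1=n^2$ and $\beta=1/n$, the second block contributes $n$ to $p$ and only one to $q$.

\paragraph{Sobolev penalization}
Let $g_j^2=n(j/k)^{2\gamma}$ with $1\le k\le d$. The relation $p\asymp k$ holds uniformly in
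$d$ only for $\gamma>1/2$, whereas $q\asymp k$ for all $\gamma>1/4$.

\subsection{Conditions}

All functions of $y$ are assumed measurable.

\begin{description}
\item[$(C)$] \emph{For each $y$, the function $\ell(y,\cdot)$ is concave and differentiable
on $\R^d$.}

\item[$(S)$] \emph{There are $d\times m$ matrices $\Psi(y)$ and convex functions
$\rho(y,\cdot)$ on $\R^m$, four times continuously differentiable on the unit ball, such that
$\ell_D(y,\tc+u)=-\rho(y,\Psi(y)^\T u)$ and}
\[
\|\nabla\rho(y,0)\|\le1,\qquad \|\nabla^k\rho(y,t)\|\le1
\quad\text{for } k=2,3,4,\ \|t\|\le1 .
\]

\item[$(M)$] \emph{With $V^2=n\,\E\,\Psi(Y)\Psi(Y)^\T$, there are $s\ge2$ and $\nu\ge1$ such
that}
\[
\|\Psi(Y)^\T u\|_{L_{4s}}\le\nu n^{-1/2}\|Vu\|,\qquad u\in\R^d .
\]

\item[$(I)$] \emph{There is $a\ge1$ such that $V^2\preceq a^2D^2$.}
\end{description}

Condition $(S)$ does not impose a regression structure. Any concave $C^4$ envelope satisfies
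it with $\Psi(y)=c(y)I$ and $c(y)$ large enough. Its role is to fix a random metric that
dominates the derivatives, and $(M)$ asks this metric to have moments in each fixed
direction. In regression, $\Psi$ is the covariate vector times a scalar weight. Condition
$(I)$ is the identifiability condition of \cite{Sp17}. It gives $\|B\|\le a^2$ and
$q\le a^2p$. We exclude the trivial case $q=0$.

\subsection{Wilks and Fisher expansions}

Fix a deviation level $x>0$ and define
\[
\Lambda=2a\nu s\,\ex^{x/s},\qquad \err=q/\sqrt n .
\]

\begin{theorem}\label{TF}
There is an absolute constant $C$ with the following property. Let $(\tc,D)$ be
self-consistent, let $(C)$, $(S)$, $(M)$, $(I)$ hold, and let $\err\le\Lambda^{-C}$. Then, on
an event $\Omega(x)$ of probability at least $1-\ex^{-x}$, the function $L_G$ has a unique
maximizer $\tG$, and
\begin{align}
\|V(\tG-\tc-D^{-1}\xi)\|&\le\Lambda^C\,q/\sqrt n,\label{FV}\\
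\|D(\tG-\tc)-\xi\|&\le\Lambda^C\sqrt{q\min(p,n)/n}.\label{FD}
\end{align}
\end{theorem}

\begin{theorem}\label{TW}
Under the same conditions and on the same event,
\begin{equation}\label{W}
\bigl|2L_G(\tG)-2L^\circ-\|\xi\|^2\bigr|\le\Lambda^C\,q/\sqrt n .
\end{equation}
\end{theorem}

\begin{remark}
For a fixed confidence level one can take $s=2$, so eight moments suffice. If the norms
$\|\Psi^\T u\|$ are sub-exponential on the scale $n^{-1/2}\|Vu\|$, then $\nu$ is at most of
order $s$, and the choice $s=\max(x,2)$ makes $\Lambda$ polynomial in $x$.
\end{remark}

\begin{remark}
Since $\operatorname{Var}(\xi)\preceq B$, we have $\E\|VD^{-1}\xi\|^2\le q$. Hence \eqref{FV}
also shows that $\tG$ concentrates in a $V$-ball around $\tc$ with radius of order $\sqrt q$.
By \eqref{W}, twice the excess $L_G(\tG)-L_G(\theta_0)$ over any fixed point $\theta_0$ is,
up to the remainder, a sum of i.i.d.\ terms plus the degenerate $U$-statistic
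$\sum_{i\ne j}\xi_i^\T\xi_j$, whose variance is at most $2q$.
\end{remark}

\subsection{Proofs of the Fisher and Wilks expansions}\label{Sproof}

We write $X\lesssim X'$ if $X\le\Lambda^{C}X'$ for an absolute constant $C$. When $p$ is of
order $n$, the Hessian of $L_G$ need not be close to any deterministic matrix, so a uniform
linearization of the gradient is not available. We use the leave-one-out (cavity) form of the
likelihood equation instead. Its linear part is not small either. The main point of the proof
is that the \emph{square} of this linear part is of order $\err$.

\paragraph{Normalization}
Put
\[
\psi(y)=D^{-1}\Psi(y),\quad \varepsilon(y)=-\nabla\rho(y,0),\quad
\alpha(y)=\nabla^2\rho(y,0),\quad T(y)=\nabla^3\rho(y,0).
\]
A subscript $i$ on these functions or on $\rho$ means $y=Y_i$. Then
$\eta_i=\psi_i\varepsilon_i$ and $B=n\E\psi\psi^\T$. Let $\Pi=n\E\psi\alpha\psi^\T$ and
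$f_i(v)=-\ell(Y_i,\tc+D^{-1}v)$. By \eqref{sc}, the convex function
$F(v)=-L_G(\tc+D^{-1}v)-\frac12\|G\tc\|^2$ equals
\[
F(v)=\sum_i f_i(v)+n\,v^\T\E\eta_1+\tfrac12v^\T(I-\Pi)v .
\]
The Moreau envelope of $f_i$ is $\phi_i(h)=\rho_i(\psi_i^\T h)$. We use its standard
properties \cite{Mo}. The gradient $\nabla\phi_i$ is $1$-Lipschitz. The relations
$v=h-\nabla\phi_i(h)$ and $h=v+\nabla f_i(v)$ are equivalent, and they imply
\begin{equation}\label{moreau}
\nabla f_i(v)=\nabla\phi_i(h),\qquad f_i(v)=\phi_i(h)-\tfrac12\|\nabla\phi_i(h)\|^2 .
\end{equation}

It is convenient to treat the sample and the population together. Let $\cZ$ be the disjoint
union of $\{1,\dots,n\}$ and $\cY$. Let $\mu$ be the counting measure on the first part and
$nP$ on the second, and let $\sigma=1$ on the first part and $\sigma=-1$ on the second. The
functions $\psi,\varepsilon,\alpha,T$ are defined on $\cZ$ by the above convention. On the
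Hilbert space $\cH=L_2(\mu;\R^m)$, define $\Phi g=\int\psi g\,d\mu\in\R^d$ and the
self-adjoint operators
\[
(Kg)_i=\psi_i^\T(\Phi g-\psi_ig_i),\qquad (Kg)(y)=\psi(y)^\T\Phi g,\qquad
Ag=\sigma\alpha g .
\]
Thus $\|A\|\le1$. The kernel of $K$ is $\psi(z)^\T\psi(z')$, except that it vanishes when $z$
and $z'$ are the same sample index. In particular,
\begin{equation}\label{gKg}
\langle g,Kg\rangle=\|\Phi g\|^2-\sum_i\|\psi_ig_i\|^2 .
\end{equation}
We have $\xi=\Phi(\sigma\varepsilon)$. Put $\tau=K(\sigma\varepsilon)$, so that
$\tau_i=\psi_i^\T(\xi-\eta_i)$ and $\tau(y)=\psi(y)^\T\xi$. For $t\in\cH$ with
$\max_i\|t_i\|<1$, define
\[
b(t)=\sum_ib_i(t_i)-\frac n2\int t^\T\alpha\,t\,dP,\qquad
b_i(t_i)=\rho_i(t_i)-\rho_i(0)+\varepsilon_i^\T t_i .
\]
The gradient $\gamma(t)$ of $b$ has components $\nabla\rho_i(t_i)+\varepsilon_i$ and
$-\alpha(y)t(y)$.

\begin{lemma}\label{Lred}
Let $t\in\cH$ satisfy $\max_i\|t_i\|<1$ and
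\begin{equation}\label{cav}
t=\tau-K\gamma(t).
\end{equation}
Put $g=\gamma(t)$ and $v=\xi-\Phi g$. Then $\theta=\tc+D^{-1}v$ maximizes $L_G$, and
\begin{equation}\label{value}
2L_G(\theta)-2L^\circ-\|\xi\|^2=-2b(t)-\langle g,Kg\rangle .
\end{equation}
\end{lemma}

\begin{proof}
On $\cY$, equation \eqref{cav} reads $t(y)=\psi(y)^\T v$. Hence
$\Phi g=\sum_i\psi_ig_i-\Pi v$ and $b(t)=\sum_ib_i(t_i)-\frac12v^\T\Pi v$. At the index $i$
it reads $t_i=\psi_i^\T h_i$ with $h_i=v+\psi_ig_i-\eta_i$. Therefore
$\nabla\phi_i(h_i)=\psi_ig_i-\eta_i$ and $v=h_i-\nabla\phi_i(h_i)$. By \eqref{moreau},
\[
\nabla F(v)=\sum_i(\psi_ig_i-\eta_i)+n\E\eta_1+v-\Pi v=\Phi g-\xi+v=0,
\]
so $v$ minimizes $F$. The second identity in \eqref{moreau} gives
\begin{align*}
f_i(v)&=\rho_i(0)+b_i(t_i)-\eta_i^\T h_i-\tfrac12\|\psi_ig_i-\eta_i\|^2\\
&=\rho_i(0)+\tfrac12\|\eta_i\|^2+b_i(t_i)-\eta_i^\T v-\tfrac12\|\psi_ig_i\|^2 .
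\end{align*}
Summation over $i$ yields
\[
L^\circ-L_G(\theta)=b(t)-\xi^\T v+\tfrac12\|v\|^2-\tfrac12\sum_i\|\psi_ig_i\|^2 .
\]
Now use $\|v\|^2-2\xi^\T v=\|\Phi g\|^2-\|\xi\|^2$ and \eqref{gKg}.
\end{proof}

All the probability that we need is contained in the next lemma, which is proved in
Appendix~\ref{Sapp}.

\begin{lemma}\label{Levent}
If $\err\le1$, then on an event $\Omega(x)$ of probability at least $1-\ex^{-x}$,
\begin{gather*}
\|KAK\|+\|K\sigma K\|+\|KA\tau\|+\Bigl(\sum_i\|\tau_i\|^4\Bigr)^{1/2}\lesssim\err,\qquad
\sum_i\|\psi_i\|^4\lesssim \frac{p^2}{n},\\
|\langle\tau,A\tau\rangle|+\Bigl|\sum_iT_i[\tau_i,\tau_i,\tau_i]\Bigr|\lesssim\err,\qquad
|\langle A\tau,KA\tau\rangle|\lesssim \frac{q^{3/2}}{n} .
\end{gather*}
\end{lemma}

The rest of the argument is deterministic and takes place on $\Omega(x)$.

\paragraph{Solution of the likelihood equation}
Let $\chi$ be multiplication by the indicator of $\cY$, so that $I=\sigma+2\chi$. Since
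$\chi K\chi=\chi\Phi^*\Phi\chi$ and $\Phi\chi\Phi^*=B$, we have $\|\chi K\chi\|\le a^2$.
Using $K^2=K\sigma K+2K\chi K$ twice, we obtain
\[
\|K\|^2\le\|K\sigma K\|+2\|\chi K^2\chi\|\le3\|K\sigma K\|+4\|\chi K\chi\|^2\lesssim1 .
\]
Choose a fixed power $\Lambda_1$ of $\Lambda$ such that $\|K\|\le\Lambda_1$ and the first sum
in Lemma~\ref{Levent} is at most $\Lambda_1\err$. Put $r_0=24\Lambda_1^3\err$ and
$\delta=(\Lambda_1\err)^{1/2}+r_0$. If the constant $C$ in Theorem~\ref{TF} is large enough,
then $\delta\le1/(8\Lambda_1^2)$.

The operator $N=KA$ satisfies $\|N\|\le\Lambda_1$ and $\|N^2\|\le\Lambda_1\err\le1/2$. Hence
$I+N$ is invertible and
\[
\|(I+N)^{-1}\|=\|(I-N)(I-N^2)^{-1}\|\le4\Lambda_1 .
\]
Write $\gamma(t)=At+R(t)$ and $t=\tau+w$. Then \eqref{cav} is equivalent to
\[
w=\mathcal T(w),\qquad \mathcal T(w)=-(I+N)^{-1}\{N\tau+KR(\tau+w)\}.
\]
The function $R(t)$ vanishes on $\cY$. By $(S)$, its $i$th component has norm at most
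$\|t_i\|^2/2$ and a derivative of norm at most $\|t_i\|$. In particular,
$\|R(\tau)\|\le\Lambda_1\err/2$, so $\|\mathcal T(0)\|\le6\Lambda_1^3\err=r_0/4$. On the ball
$\|w\|\le r_0$ we have $\max_i\|\tau_i+w_i\|\le\delta$, so $\mathcal T$ is Lipschitz there
with constant $4\Lambda_1^2\delta\le1/2$. It follows that $\mathcal T$ has a unique fixed
point $w$ in this ball, and
\begin{equation}\label{wbound}
\|w\|\le r_0/2\lesssim\err .
\end{equation}
From now on $t=\tau+w$, and $g$ and $v$ are as in Lemma~\ref{Lred}. Then $v$ minimizes $F$
and $w=-Kg$.

To prove uniqueness, let $v'$ be a minimizer close to $v$. Define $t'\in\cH$ by
$t'_i=\psi_i^\T\{v'+\nabla f_i(v')\}$ and $t'(y)=\psi(y)^\T v'$. This element depends
continuously on $v'$ and equals $t$ for $v'=v$, so $\|t'-\tau\|\le r_0$. With
$g'=\gamma(t')$, \eqref{moreau} gives $\nabla f_i(v')=\psi_ig_i'-\eta_i$. The equation
$\nabla F(v')=0$ becomes $v'=\xi-\Phi g'$, which shows that $t'$ solves \eqref{cav}. Hence
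$t'=t$ and $v'=v$. The set of minimizers is convex, so it consists of $v$ alone, and
$v=D(\tG-\tc)$.

We record one more estimate. We have $\|\gamma(\tau)-A\tau\|=\|R(\tau)\|\lesssim\err$ and
$\|g-\gamma(\tau)\|\le\|w\|\lesssim\err$. Expand both arguments of the form
$\langle\cdot,K\cdot\rangle$ around $A\tau$. Lemma~\ref{Levent} and $\|K\|\lesssim1$ then
give
\begin{equation}\label{forms}
|\langle g,Kg\rangle|+|\langle\gamma(\tau),Kg\rangle|\lesssim q^{3/2}/n+\err^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{TF}]
On $\cY$ we have $w(y)=\psi(y)^\T(v-\xi)$. Therefore
\begin{equation}\label{Vnorm}
\|VD^{-1}(v-\xi)\|=\|\chi w\|,
\end{equation}
and \eqref{FV} follows from \eqref{wbound}.

By \eqref{gKg}, $\|v-\xi\|^2=\langle g,Kg\rangle+\sum_i\|\psi_ig_i\|^2$. Here
$g_i=\bar\alpha_it_i$ with $\bar\alpha_i=\int_0^1\nabla^2\rho_i(ut_i)\,du$ and
$0\preceq\bar\alpha_i\preceq I$. As $t_i=\psi_i^\T h_i$, the matrix
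$\psi_i\bar\alpha_i\psi_i^\T$ is an average of Hessians of $\phi_i$, so its norm is at most
one. Thus $\|\psi_i\bar\alpha_i\|\le\min(1,\|\psi_i\|)$. By the Cauchy--Schwarz inequality,
\[
\sum_i\|\psi_ig_i\|^2
\le2\Bigl(\sum_i\min(1,\|\psi_i\|^4)\Bigr)^{1/2}\Bigl(\sum_i\|\tau_i\|^4\Bigr)^{1/2}
+2\|w\|^2\lesssim\frac{q\min(p,n)}{n}+\err^2 .
\]
Finally, $q\le a^2p$, $\sqrt q\le p$ and $q\le\sqrt n$ imply
$q^{3/2}/n+\err^2\lesssim q\min(p,n)/n$. Together with \eqref{forms}, this proves \eqref{FD}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{TW}]
Taylor's formula, $(S)$ and $w=-Kg$ give
\begin{gather*}
\bigl|b(t)-b(\tau)+\langle\gamma(\tau),Kg\rangle\bigr|\le\tfrac12\|w\|^2,\\
\Bigl|b(\tau)-\tfrac12\langle\tau,A\tau\rangle-\tfrac16\sum_iT_i[\tau_i,\tau_i,\tau_i]\Bigr|
\le\tfrac1{24}\sum_i\|\tau_i\|^4 .
\end{gather*}
Insert these bounds and \eqref{forms} in \eqref{value}. The result is
\begin{equation}\label{Wfine}
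\Bigl|2L_G(\tG)-2L^\circ-\|\xi\|^2+\langle\tau,A\tau\rangle
+\tfrac13\sum_iT_i[\tau_i,\tau_i,\tau_i]\Bigr|\lesssim q^{3/2}/n+\err^2 .
\end{equation}
Since $q^{3/2}/n=\err\sqrt{q/n}\le\err$, Lemma~\ref{Levent} completes the proof.
\end{proof}

\section{Examples}\label{Sex}

The conditions of Section~\ref{Smain} refer to the envelope and to a solution of \eqref{sc}.
Here we derive them from assumptions on the original model. We consider a general smooth
contrast with $p_G/n$ small, logistic regression with $p_G/n$ bounded, and a ridge regression
model with $p_G/n$ arbitrary.

\subsection{A smooth contrast in the i.i.d.\ case}

Suppose that $D_G$ is positive definite and that
$\ell(y,\sG+u)=-\rho_0(y,\Psi_0(y)^\T u)$, where $\rho_0(y,\cdot)$ is a convex $C^4$ function
with
\[
\|\nabla\rho_0(y,0)\|\le1,\qquad \|\nabla^k\rho_0(y,t)\|\le1
\quad\text{for }k=2,3,4,\ t\in\R^m .
\]
With $V_0^2=n\E\Psi_0\Psi_0^\T$, suppose also that
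\[
\|\Psi_0^\T u\|_{L_{24s}}\le\nu n^{-1/2}\|V_0u\|\quad\text{for all }u,\qquad
V_0^2\preceq a^2D_G^2 .
\]
Put $B_G=D_G^{-1}V_0^2D_G^{-1}$, $p_G=\tr B_G$ and $q_G=\tr(B_G^2)$. In this subsection
$\Lambda$ is formed with these $a,\nu,s$, and $C$ is a sufficiently large absolute constant.

\begin{theorem}\label{Tiid}
If $p_G/n\le\Lambda^{-C}$, there is a self-consistent pair with
\[
\|D_G(\tc-\sG)\|\lesssim p_G/\sqrt n,\qquad \|D_G^{-1}D^2D_G^{-1}-I\|\lesssim p_G/n .
\]
It satisfies $(C)$, $(S)$, $(M)$, $(I)$ with constants $\lesssim1$ in place of $a$ and $\nu$.
Moreover, $V^2\succeq V_0^2$, $p\lesssim p_G$ and $q\lesssim q_G$.
\end{theorem}

\begin{proof}
After a linear change of the parameter we may assume $D_G=I$. For a given $D$, put
$\kappa=\Psi_0^\T D^{-2}\Psi_0$ and $\omega=1+\|\kappa\|$. Omitting the argument $y$, we have
$\ell_D(\sG+u)=-\rho_\kappa(\Psi_0^\T u)$ for the convex function
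\[
\rho_\kappa(t)=\min_h\bigl\{\rho_0(t+\kappa^{1/2}h)+\tfrac12\|h\|^2\bigr\}.
\]
The optimal point $z=t+\kappa^{1/2}h$ solves $z=t-\kappa\nabla\rho_0(z)$, and
$\nabla\rho_\kappa(t)=\nabla\rho_0(z)$.

For $0\preceq H\preceq I$, the matrix $J=(I+\kappa H)^{-1}$ satisfies
$0\preceq HJ\preceq H$ and $J=I-\kappa HJ$. Hence $\|J-I\|\le\|\kappa\|$ and
$\|J\|\le\omega$. Take $H=\nabla^2\rho_0(z)$. Then $J$ is the Jacobian of $t\mapsto z$, its
differential is $dJ=-J\kappa\,(dH)\,J$, and differentiation gives
\begin{equation}\label{der}
\nabla^2\rho_\kappa(t)=HJ,\qquad
\nabla^3\rho_\kappa(t)=\nabla^3\rho_0(z)[J\cdot,J\cdot,J\cdot],\qquad
\|\nabla^4\rho_\kappa(t)\|\le4\omega^6 .
\end{equation}
If instead $H$ is the average of $\nabla^2\rho_0$ over the segment from $t$ to $z$, then
$\nabla\rho_0(z)=J^\T\nabla\rho_0(t)$. Therefore
\begin{equation}\label{zt}
\|\nabla\rho_\kappa(t)\|\le\omega(1+\|t\|),\qquad
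\|z-t\|\le\|\kappa\|\,\omega\,(1+\|t\|).
\end{equation}

Put $\lambda=p_G/n$ and let $\delta\le1$. Consider the compact convex set of pairs $(u,D^2)$
with $\|u\|\le\delta\sqrt n$ and $\|D^2-I\|\le1/2$. With $t=\Psi_0^\T u$, map such a pair to
\begin{align*}
u'&=-n\E\,\Psi_0\bigl\{\nabla\rho_\kappa(t)-\nabla\rho_0(0)-\nabla^2\rho_0(0)t\bigr\},\\
D'^2&=I+n\E\,\Psi_0\bigl\{\nabla^2\rho_\kappa(t)-\nabla^2\rho_0(0)\bigr\}\Psi_0^\T .
\end{align*}
This map is continuous by dominated convergence. We have
$G^2\sG=-n\E\Psi_0\nabla\rho_0(0)$ and $I-G^2=n\E\Psi_0\nabla^2\rho_0(0)\Psi_0^\T$, so a
fixed point solves \eqref{sc} with $\tc=\sG+u$.

The two expressions in braces have norms at most $\|z-t\|+\|t\|^2/2$ and
$\|\kappa\|+\|z-t\|+\|t\|$. The moment condition, applied as in \eqref{mink}, gives
$\|\kappa\|_{L_{12s}}\lesssim\lambda$ and $\|t\|_{L_{24s}}\lesssim\delta$. By \eqref{zt} and
H\"older's inequality, $\|z-t\|_{L_{4s}}\lesssim\lambda$. Testing $u'$ and $D'^2-I$ against
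unit vectors, we obtain for some $\Lambda_2\lesssim1$
\[
\|u'\|\le\Lambda_2\sqrt n\,(\lambda+\delta^2),\qquad
\|D'^2-I\|\le\Lambda_2(\lambda+\delta).
\]
For $\delta=2\Lambda_2\lambda$ and small $\lambda$, the set is mapped into itself. Brouwer's
theorem gives a self-consistent pair with the stated bounds.

For this pair put $c=2\omega^2(1+\|t\|)$, $\Psi=c\Psi_0$ and
$\rho(\cdot)=\rho_\kappa(t+\cdot/c)$. Condition $(S)$ follows from \eqref{der} and
\eqref{zt}. By H\"older's inequality, $\|\Psi^\T h\|_{L_{4s}}\lesssim n^{-1/2}\|V_0h\|$ for
all $h$, while $c\ge1$ gives $V^2\succeq V_0^2$. These two facts and $D^2\succeq I/2$ imply
the remaining claims.
\end{proof}

When $p_G^2/n$ is small the correction is negligible, and we recover \eqref{old} with $p_G$
in place of $p_G^{3/2}$ in the second bound.

\begin{corollary}
If $p_G/\sqrt n\le\Lambda^{-C}$, then with probability at least $1-2\ex^{-x}$,
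\[
\|D_G(\tG-\sG)-\xi_G\|+\bigl|2L_G(\tG)-2L_G(\sG)-\|\xi_G\|^2\bigr|\lesssim p_G/\sqrt n .
\]
\end{corollary}

\begin{proof}
Keep the notation of the preceding proof, with $u=\tc-\sG$. Then
$\|u\|\lesssim\lambda\sqrt n$ and $\|t\|_{L_{4s}}+\|z\|_{L_{4s}}\lesssim\lambda$. The vectors
$\xi_G$ and $D\xi$ are centered sums of $n$ independent copies of $-\Psi_0\nabla\rho_0(0)$
and of $-\Psi_0\nabla\rho_0(z)$. Inequality \eqref{rio}, applied to each coordinate, gives
$\|\xi_G\|_{L_{2s}}\lesssim\sqrt{p_G}$ and $\|D\xi-\xi_G\|_{L_{2s}}\lesssim\lambda\sqrt{p_G}$.
As $\|D^2-I\|\lesssim\lambda$, it follows that
\[
\|D^{-1}\xi-\xi_G\|_{L_s}\lesssim\lambda\sqrt{p_G},\qquad
\bigl\|\,\|\xi\|^2-\|\xi_G\|^2\bigr\|_{L_s}\lesssim\lambda p_G .
\]
Next, $\|\eta\|^2=\nabla\rho_0(z)^\T(t-z)$ and $\rho_\kappa(t)=\rho_0(z)+\|\eta\|^2/2$. So
$L^\circ-L_G(\tc)$ is a sum of $n$ copies of $\rho_0(t)-\rho_0(z)-\nabla\rho_0(z)^\T(t-z)$,
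and its $L_s$-norm is $\lesssim n\lambda^2$. Finally,
\[
|L_G(\tc)-L_G(\sG)|\le|\xi_G^\T u|+\tfrac12\|u\|^2+\tfrac12\sum_i\|\Psi_0(Y_i)^\T u\|^2 .
\]
The vector $u$ is deterministic, so by \eqref{rio} the right-hand side has $L_s$-norm
$\lesssim\|u\|+\|u\|^2$. All four bounds are $\lesssim p_G/\sqrt n$. It remains to apply
Markov's inequality and Theorems~\ref{TF} and~\ref{TW}, using $q_G\le a^2p_G$.
\end{proof}

\subsection{Penalized logistic regression}

Let $Y=(X,Z)$ with $X\in\R^d$ and $Z=\pm1$. The contrast is
$\ell(Y,\theta)=-\varphi(ZX^\T\theta)$, where $\varphi(t)=\log(1+\ex^{-t})$. Suppose that
$\Sigma=\E XX^\T$ is positive definite and that for some $c_0>0$ and all $u$,
\begin{equation}\label{logit}
\|X^\T u\|_{L_{4s}}\le\nu\|\Sigma^{1/2}u\|,\qquad
\E\max(-ZX^\T u,0)\ge c_0\,\E|X^\T u| .
\end{equation}
The second inequality rules out nearly separable classes. It holds, for example, if both
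labels have conditional probability at least $c_0$ given $X$. The logistic model itself need
not be true. Let $\beta_j$ be the eigenvalues of $(G^2+n\Sigma)^{-1}n\Sigma$, and put
$\bar p=\sum_j\beta_j$ and $\bar q=\sum_j\beta_j^2$.

\begin{theorem}
Assume \eqref{logit}. For every $\kappa_0>0$ there is $c=c(\kappa_0,c_0,\nu)\in(0,1)$ with
the following property. If $\bar p\le\kappa_0n$ and $\bar q\le cn/4$, there is a
self-consistent pair satisfying $(C)$, $(S)$, $(M)$, $(I)$ with $\Psi=X$, $V^2=n\Sigma$ and
$a^2=1/c$. Moreover, $p\le\bar p/c$ and $q\le\bar q/c^2$.
\end{theorem}

\begin{proof}
We have $|\varphi'|\le1$, $\ex^{-|t|}/4\le\varphi''(t)\le1/4$ and
$|\varphi'''|,|\varphi''''|\le\varphi''$. With $\kappa=X^\T D^{-2}X$, the envelope is
$-\varphi_\kappa(ZX^\T\theta)$, where
$\varphi_\kappa(t)=\min_h\{\varphi(t+\sqrt\kappa h)+h^2/2\}$. Let $z=t-\kappa\varphi'(z)$ and
$J=\{1+\kappa\varphi''(z)\}^{-1}$. With the derivatives of $\varphi$ taken at $z$,
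\[
\varphi_\kappa'=\varphi',\quad \varphi_\kappa''=\varphi''J,\quad
\varphi_\kappa'''=\varphi'''J^3,\quad
\varphi_\kappa''''=\varphi''''J^4-3\kappa(\varphi''')^2J^5 .
\]
Since $\kappa\varphi''J\le1$, all four are bounded by one. So $(S)$ and $(M)$ hold with
$\Psi=X$ for any $\tc$ and $D$.

Let $\mathcal S$ be the set of matrices $D^2$ with
$G^2+cn\Sigma\preceq D^2\preceq G^2+n\Sigma$. Treating $\beta_j\le1/2$ and $\beta_j>1/2$
separately, we get for $D^2\in\mathcal S$
\[
\E\kappa\le\frac1n\sum_j\frac{\beta_j}{1-\beta_j+c\beta_j}
\le\frac{2\bar p}{n}+\frac{4\bar q}{cn}\le2\kappa_0+1 .
\]
Consider the strictly convex function $n\E\varphi_\kappa(ZX^\T\theta)+\|G\theta\|^2/2$. Its
value at zero is at most $n\log2$, and $\varphi_\kappa(t)\ge\max(-t,0)-\kappa/2$. By
\eqref{logit}, it has a unique minimizer $\theta(D)$, and
$c_0\E|X^\T\theta(D)|\le\kappa_0+2$. The minimizers thus lie in a compact set, and so they
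depend continuously on $D$.

By Markov's inequality there is $r=r(\kappa_0,c_0,\nu)$, not depending on $c$, such that the
event $\mathcal E=\{|X^\T\theta(D)|+\kappa\le r\}$ has probability at least $1-1/(4\nu^4)$.
Set $2c=\ex^{-r}/(4+r)$. On $\mathcal E$ we have $|z|\le r$ for $t=ZX^\T\theta(D)$, and hence
$\varphi_\kappa''(t)\ge2c$. By the Cauchy--Schwarz inequality,
$\E(X^\T u)^2\mathbf 1_{\mathcal E}\ge u^\T\Sigma u/2$. Therefore the continuous map
\[
D^2\mapsto G^2+n\E\,\varphi_\kappa''\bigl(ZX^\T\theta(D)\bigr)XX^\T
\]
sends $\mathcal S$ into itself. A fixed point, together with $\tc=\theta(D)$, solves
\eqref{sc}. The other claims follow from $D^2\succeq c(G^2+n\Sigma)$.
\end{proof}

For an illustration take $G=I$, and let $\Sigma$ have $d_0\le n$ unit eigenvalues and
$d_1\ge n$ eigenvalues equal to $1/d_1$. Then $n/2\le\bar p\le2n$. Since
$D_G^2\preceq G^2+n\Sigma$, the effective dimension $p_G$ for $V^2=n\Sigma$ is at least
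$n/2$, and \eqref{old} gives no information. On the other hand $\bar q\le d_0+n^2/d_1$, so
the remainders in \eqref{FV} and \eqref{W} are of order at most $d_0/\sqrt n+n^{3/2}/d_1$
whenever this quantity is small.

\subsection{Ridge regression and sharpness of the bounds}

Fix $d\ge2$ and $\beta\in(0,1]$ with $d\beta<n$, and put $\kappa=d\beta/(n-d\beta)$. Let $X$
be uniform on $\{\pm1\}^d$, let $\varepsilon$ be an independent random sign, and let
$Z=\sqrt{1+\kappa}\,\varepsilon$. Consider
\[
\ell(Y,\theta)=-\tfrac12(Z-X^\T\theta)^2,\qquad G^2=(1-\beta)(d/\kappa)I .
\]
For $D^2=(d/\kappa)I$ we have $X^\T D^{-2}X=\kappa$ and $\ell_D=\ell/(1+\kappa)$. Since
$n/(1+\kappa)=\beta d/\kappa$, the pair $(0,D)$ is self-consistent. The conditions hold with
$\Psi=X/\sqrt{1+\kappa}$, $\rho(t)=(t-\varepsilon)^2/2$ and $a=1$. By Khintchine's inequality
one can take $\nu=2\sqrt s$ for every $s$. Moreover,
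\[
\psi=\sqrt{\beta/n}\,X,\qquad B=\beta I,\qquad p=d\beta,\qquad q=d\beta^2 .
\]
Every pair $q\le p<n$ for which $p^2/q$ is an integer greater than one arises in this way.

\begin{theorem}
There is an absolute constant $c>0$ such that, along any sequence of these models with
$n\to\infty$ and $q^2/n\to0$, each of the inequalities
\begin{gather*}
\|V(\tG-\tc-D^{-1}\xi)\|\ge c\frac{q}{\sqrt n},\qquad
\|D(\tG-\tc)-\xi\|\ge c\sqrt{\frac{qp}{n}},\\
\bigl|2L_G(\tG)-2L^\circ-\|\xi\|^2\bigr|\ge c\frac{q}{\sqrt n}
\end{gather*}
holds with probability at least $c$ for all large $n$.
\end{theorem}

\begin{proof}
We use the notation of Section~\ref{Sproof}. Here $T=0$, so by \eqref{Wfine} the Wilks
remainder equals $-\langle\tau,A\tau\rangle+o_P(\err)$. Also $R=0$, so $w=-N\tau-Nw$ and
$w+N\tau=N^2\tau+N^2w$. We know that $\|N^2w\|=O_P(\err^2)$. Lemma~\ref{Lgraph}, applied to a
path with $k=7$ and $|\cJ|=E=6$, gives $\|N^2\tau\|^2=O_P(q^3/n^2)$. By \eqref{Vnorm}, the
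first Fisher remainder therefore equals $\|\chi N\tau\|+o_P(\err)$. The second is
$\beta^{-1/2}=\sqrt{p/q}$ times the first.

Put $\Delta_{jl}=\sum_{i\notin\{j,l\}}\psi_i\psi_i^\T-\beta I$. This matrix is independent of
$\psi_j$, $\psi_l$ and the signs $\varepsilon_i$. Its off-diagonal entries give, for $n\ge4$,
\[
\E\|\Delta_{jl}\|_F^2\ge d(d-1)(n-2)\beta^2/n^2\ge d^2\beta^2/(4n).
\]
By the definitions,
\[
\langle\tau,A\tau\rangle=\sum_{j,l}\varepsilon_j\varepsilon_l\,\psi_j^\T\Delta_{jl}\psi_l,
\qquad
\|\chi N\tau\|^2=\beta\,\Bigl\|\sum_j\varepsilon_j\Delta_{jj}\psi_j\Bigr\|^2 .
\]
Integrating first over the signs, we find
\begin{align*}
\E\langle\tau,A\tau\rangle^2&\ge2n(n-1)(\beta/n)^2\,\E\|\Delta_{12}\|_F^2\ge\err^2/4,\\
\E\|\chi N\tau\|^2&=\beta^2\,\E\|\Delta_{11}\|_F^2\ge\err^2/4 .
\end{align*}
By Lemma~\ref{Lgraph}, the fourth moments of both variables are at most an absolute constant
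times $\err^4$. The Paley--Zygmund inequality completes the proof.
\end{proof}

\begin{remark}
The correction cannot be omitted. Take $n$ even, $p=n/2$ and $q=1$, so that $\kappa=1$ and
$d=n^2/4$. Then $\sG=\tc=0$, $D^2=dI$ and $D_G^2=(d+n/2)I$. Hence $\xi_G=\{2+o(1)\}\xi$, while
$\|\xi\|^2=n/2+O_P(1)$. By \eqref{FD}, $D_G(\tG-\sG)$ is asymptotically one half of $\xi_G$.
Further, $L_G(0)=-n$ and $L^\circ=-3n/4$. So \eqref{W} gives
$2L_G(\tG)-2L_G(\sG)=n+O_P(1)$, whereas $\|\xi_G\|^2=\{2+o_P(1)\}n$.
\end{remark}

\begin{remark}
With $p=n-1$ and $q=1$, the classical effective dimension $\tr(nD_G^{-2})$ equals
$n(n-1)/2$. The remainders in \eqref{FV} and \eqref{W} are still of order $n^{-1/2}$.
\end{remark}

\appendix
\section{Deviation bounds for multilinear sums}\label{Sapp}

We use one external inequality \cite[Theorem 2.1]{Rio}. For real martingale differences $U_i$
and $r\ge2$,
\begin{equation}\label{rio}
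\Bigl\|\sum_iU_i\Bigr\|_{L_r}^2\le(r-1)\sum_i\|U_i\|_{L_r}^2 .
\end{equation}
The first lemma is a standard type of moment bound for degenerate sums.

\begin{lemma}\label{Lsum}
Let $r\ge2$ and $\cJ\subseteq\{1,\dots,k\}$. For each $\mathbf j\in\{1,\dots,n\}^k$, let
$U_{\mathbf j}$ be a real function of $Y_{j_1},\dots,Y_{j_k}$ with
$\|U_{\mathbf j}\|_{L_r}\le M$. Suppose that $U_{\mathbf j}$ integrates to zero in $Y_{j_l}$
whenever $l\in\cJ$ and $j_l$ occurs only once in $\mathbf j$. Then
\[
\Bigl\|\sum_{\mathbf j}U_{\mathbf j}\Bigr\|_{L_r}\le k^kr^{k/2}\,n^{k-|\cJ|/2}M .
\]
\end{lemma}

\begin{proof}
Group the tuples $\mathbf j$ by the equalities and order relations among their entries. There
are at most $k^k$ groups. A group corresponds to an ordered partition of $\{1,\dots,k\}$ into
blocks, and its tuples are determined by the values $i_1<\dots<i_h$ taken on these blocks.
Sum successively over $i_1,\dots,i_h$, keeping the larger indices fixed.

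Suppose that the $l$th block is a single element of $\cJ$. Then the terms of the sum over
$i_l$ are martingale differences for the filtration generated by
$Y_1,\dots,Y_{i_l}$ and $Y_{i_{l+1}},\dots,Y_{i_h}$. By \eqref{rio}, this summation multiplies
the bound on the $L_r$-norm by at most $\sqrt{rn}$. For any other block the triangle
inequality gives a factor $n$. Assign weight $1/2$ to the elements of $\cJ$ and weight one to
the others. Each block of the second kind has weight at least one, so the product of all
factors is at most $r^{k/2}n^{k-|\cJ|/2}$.
\end{proof}

For a deterministic matrix $Q$, apply $(M)$ to each column and use Minkowski's inequality in
$L_{2s}$. This gives
\begin{equation}\label{mink}
\|\psi^\T Q\|_{L_{4s}}\le\nu n^{-1/2}\|B^{1/2}Q\|_F .
\end{equation}
Using \eqref{mink} first conditionally on $Y_2$ with $Q=\psi_2$, and then with $Q=B^{1/2}$,
we get
\begin{equation}\label{edge}
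\|\psi_1^\T\psi_2\|_{L_{4s}}\le\nu^2\sqrt q/n .
\end{equation}
The product $\psi_1^\T\psi_1$ can be as large as $p/n$, but it does not occur in the kernel of
$K$. This is why $p$ is absent from the next bound.

\begin{lemma}\label{Lgraph}
Let $\Gamma$ be a graph without loops on $\{1,\dots,k\}$ with $E$ edges, and let
$\cJ\subseteq\{1,\dots,k\}$. Let $H$ be a deterministic real function on $\cY^k$ with
\[
|H(y_1,\dots,y_k)|\le\prod_{\{l,l'\}\in\Gamma}\|\psi(y_l)^\T\psi(y_{l'})\|_F .
\]
Extend $H$ to $\cZ^k$ by substituting $Y_i$ for the index $i$, but set it to zero if two
adjacent vertices carry the same sample index. If $r\ge2$ and $rE\le4s$, then
\[
\Bigl\|\int H(z_1,\dots,z_k)\prod_{l\in\cJ}\sigma(z_l)\,d\mu^{\otimes k}\Bigr\|_{L_r}
\le(2k)^kr^{k/2}\nu^{2E}\;n^{k-|\cJ|/2-E}\,q^{E/2}.
\]
\end{lemma}

\begin{proof}
Write $\mu=\sum_j(\delta_j+P)$ and $\sigma\mu=\sum_j(\delta_j-P)$, where $\delta_j$ is the
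unit mass at the index $j$. The integral becomes $\sum_{\mathbf j}U_{\mathbf j}$. In
$U_{\mathbf j}$, the $l$th argument is integrated against $\delta_{j_l}-P$ if $l\in\cJ$ and
against $\delta_{j_l}+P$ otherwise.

Each $U_{\mathbf j}$ is a sum of $2^k$ terms. Up to sign, a nonzero term is a conditional
expectation of $H$ at copies of $Y$, and the two copies at the ends of any edge are
independent. By \eqref{edge} and the inequalities of Jensen and H\"older,
$\|U_{\mathbf j}\|_{L_r}\le2^k(\nu^2\sqrt q/n)^E$. If $l\in\cJ$ and $j_l$ occurs only once,
then the $l$th vertex never causes $H$ to be set to zero. After integration in $Y_{j_l}$, the
contributions of $\delta_{j_l}$ and $-P$ therefore cancel. So Lemma~\ref{Lsum} applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{Levent}]
Substitute $\tau=K(\sigma\varepsilon)$ and write out the kernels. Each statistic in the table
below then has the form considered in Lemma~\ref{Lgraph}. Every factor $K$ gives an edge. A
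vertex belongs to $\cJ$ if it carries $\sigma\varepsilon$, $A$ or $\sigma$. The bound on $H$
holds because $\varepsilon$, $\alpha$ and $T$ have norms at most one. For example, if
$K_{ll'}$ denotes the kernel at $(z_l,z_{l'})$, then
\[
\|KAK\|_F^2=\int\tr\bigl\{K_{12}\alpha(z_2)K_{23}K_{34}\alpha(z_4)K_{41}\bigr\}
\sigma(z_2)\sigma(z_4)\,d\mu^{\otimes4}.
\]
The last column bounds the $L_s$-norm up to a power of $\Lambda$.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llcccl}
statistic & graph & $k$ & $|\cJ|$ & $E$ & bound\\ \hline
$\|KAK\|_F^2$, $\|K\sigma K\|_F^2$ & cycle & 4 & 2 & 4 & $q^2/n$\\
$\|KA\tau\|^2$ & path & 5 & 4 & 4 & $q^2/n$\\
$\int\|\tau\|^4\,d\mu$ & star & 5 & 4 & 4 & $q^2/n$\\
$\langle\tau,A\tau\rangle$ & path & 3 & 3 & 2 & $q/\sqrt n$\\
$\langle A\tau,KA\tau\rangle$ & path & 4 & 4 & 3 & $q^{3/2}/n$\\
$\int\sigma\,T[\tau,\tau,\tau]\,d\mu$ & star & 4 & 4 & 3 & $q^{3/2}/n$
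\end{tabular}
\end{center}
By \eqref{mink} with $Q=I$, the $L_s$-norm of $\sum_i\|\psi_i\|^4$ is at most $\nu^4p^2/n$.

It remains to treat the cubic term. As in the work of Portnoy \cite{Po88} on exponential
families, we use its moments and not its supremum over a ball. We have
\[
\sum_iT_i[\tau_i,\tau_i,\tau_i]=\int\sigma\,T[\tau,\tau,\tau]\,d\mu+n\,\bar T[\xi,\xi,\xi],
\]
where $\bar T[u_1,u_2,u_3]=\int T[\psi^\T u_1,\psi^\T u_2,\psi^\T u_3]\,dP$ is a deterministic
symmetric form. By $(M)$, $(I)$ and \eqref{mink},
\begin{gather*}
|\bar T[u_1,u_2,u_3]|\le\nu^3n^{-3/2}\prod_{l=1}^3\|B^{1/2}u_l\|,\\
\|B^{1/2}\xi_j\|_{L_{4s}}\le2\nu\sqrt{q/n},\qquad
\|u^\T\xi_j\|_{L_s}\le2a\nu n^{-1/2}\|u\| .
\end{gather*}
Expand $\bar T[\xi,\xi,\xi]=\sum_{i,j,l}\bar T[\xi_i,\xi_j,\xi_l]$. The $n$ terms with
$i=j=l$ have $L_s$-norms $\lesssim q^{3/2}/n^3$. In every other term one index, say $l$,
occurs only once. The linear form $\bar T[\xi_i,\xi_j,\cdot]$ is then independent of $\xi_l$
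and has norm at most $a\nu^3n^{-3/2}\|B^{1/2}\xi_i\|\,\|B^{1/2}\xi_j\|$. Conditioning on
$\xi_i$ and $\xi_j$ shows that such a term has $L_s$-norm $\lesssim q/n^3$. Apply
Lemma~\ref{Lsum} with $k=|\cJ|=3$ and with the diagonal terms replaced by zero. We obtain
\[
\|n\,\bar T[\xi,\xi,\xi]\|_{L_s}\lesssim q/\sqrt n+q^{3/2}/n\le2\err .
\]

We have now bounded the $L_s$-norms of eight statistics which dominate those in
Lemma~\ref{Levent}. By Markov's inequality, each exceeds $3\ex^{x/s}$ times its $L_s$-norm in
absolute value with probability at most $\ex^{-x}/9$. A union bound completes the proof.
\end{proof}

\end{document}
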